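# On the Rank and the Canonical Form of Quasiconvex Rational Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a nonconstant rational function, of any degree and in any number of variables, which is quasiconvex on some open convex set. Let $k$ be the number of nonzero principal curvatures of its level sets at a general point. It is proved that $f$ is a function of at most $(k+1)(k+2)/2$ linear fractional functions with a common denominator. If more than $k(k+1)/2+2$ of them are needed, then $f$ is a rational function of a single matrix quadratic fractional function $(b^TA^{-1}b+c)/d$, where the data are affine and $A$ has order $k$. Both numbers are sharp for every $k\ge1$. The same canonical form is obtained when $k\ge2$ and a space of symmetric matrices describing the curvature of $f$ is regular, a property enjoyed by a general space of dimension at least four. Consequences are drawn for convex rational functions and for parametric problems with a rational optimal value.

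**AMS Subject Classifications:** 90C26, 90C32, 26B25, 53A20

**Key words:** Generalized convexity, Fractional programming, Inertia, Schur complement

## 1. Introduction

Generalized convexity is the main source of tractable problems in fractional programming. Much work has therefore gone into deciding when it holds, usually for one class of ratios at a time (see for example [3, 6, 7, 18]). Recall that $f$ is *quasiconvex* if its sublevel sets are convex, and *quasilinear* if both $f$ and $-f$ are quasiconvex. A twice continuously differentiable quasiconvex function satisfies

$$\nabla f(x)^Tv=0\quad\Rightarrow\quad v^T\nabla^2f(x)v\ge0. \tag{1}$$

In the quasilinear case the quadratic form in (1) vanishes. Cambini and Carosi [7] used this fact, together with an analysis of inertia, to find a canonical form for the quasilinear ratios of a nonaffine quadratic function and an affine one. Such a ratio depends on a single linear form, however large the number of variables. Their result raises a general question: does the inertia of the form in (1) govern the structure of every generalized convex fractional function, whatever its degree?

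To make the question precise, we attach two integers to a nonconstant real rational function $f$ on $\mathbb R^n$.

- The *curvature rank* $k$ is the largest rank of $\nabla^2f(x)$ on $\nabla f(x)^\perp$, over the points where $f$ is defined and $\nabla f(x)\ne0$.
- The *fractional rank* $r$ is the least integer such that $f=\Phi(\ell_1/\ell_0,\dots,\ell_r/\ell_0)$, with $\Phi$ rational and $\ell_0,\dots,\ell_r$ affine.

Assume that $f$ is quasiconvex on some nonempty open convex set. We first prove that $r\le\binom{k+2}{2}$ (Theorem 6). We then prove that, if $r>\binom{k+1}{2}+2$,

$$f(x)=\varphi(\sigma(x)),\qquad \sigma(x)=\frac{b(x)^TA(x)^{-1}b(x)+c(x)}{d(x)}, \tag{2}$$

where $\varphi$ is a rational function of one variable, $A$ is symmetric of order $k$, and $A,b,c,d$ are affine (Theorem 13). In this range, therefore, matrix quadratic fractional functions and their transforms are the only examples. Both the bound and the threshold are sharp.

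Form (2) also holds far below the threshold, provided that $k\ge2$ and the *curvature pencil* of $f$ is regular (Theorem 12). This pencil is a space of symmetric matrices of dimension $r-k-1$, and a general space of that dimension is regular as soon as $r\ge k+5$. No classification is claimed below the threshold for nonregular pencils.

The case $k=0$ says that a quasilinear rational function is a function of one linear fractional function. It also follows from the classical theorem of Bertini, and for polynomials it is contained in [1]. The results for $k\ge1$ are related to Hesse's claim that a form with singular Hessian depends on fewer variables, which Gordan and Noether [9] disproved (see [8]). A version of the claim holds for functions convex on the whole of $\mathbb R^n$ [19]. It fails on smaller domains, as $x_1^2/x_2$ shows, and our results measure the failure exactly for rational functions.

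The closest precedents are geometric.

- Kuiper [12] bounded the ambient dimension of a substantial tight immersion of a compact $k$-manifold by $k(k+3)/2$. Little and Pohl [15] showed that, for $k\ge2$, equality characterizes the Veronese variety.
- Zak [20] obtained the same bound for smooth secant defective projective varieties. The cases near equality are treated in [17] and [10], the latter in a range of the same width as ours.
- Landsberg [13] characterized the Veronese variety locally, by its second fundamental form and the vanishing of its cubic form. Lemma 11 extends this idea to proper subspaces of quadrics.

The theorems in the first two items need compactness or global smoothness, which are not available here. Moreover, a quasiconvex function gives a moving family of varieties, and the existence of the common denominator $d$ in (2) has to be proved. The description of level sets used in Section 3 comes from the classical theory of degenerate Gauss maps [2].

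## 2. Preliminary results

We denote by $\mathrm{Sym}_k$ the space of real symmetric matrices of order $k$, and by a subscript $\mathbb C$ the complexification of a space. "General" means outside a proper algebraic subset. We use standard facts on Bertini's theorems, complete intersections and the cohomology of projective spaces (see [11]), and the following form of the Bertini–Krull theorem (see [4]).

PROPOSITION 1. *Let $F$ be a nonconstant quotient of complex forms of the same degree. Then $F=\varphi_0(P_0/R_0)$, where $\varphi_0$ is a rational function of one variable and $P_0,R_0$ are coprime forms of the same degree such that $P_0-sR_0$ is irreducible for all but finitely many $s\in\mathbb C$.*

DEFINITION 2. Let $k\ge2$. A linear space $\mathcal S\subseteq\mathrm{Sym}_k$ is *regular* if the determinant is an irreducible polynomial on $\mathcal S_{\mathbb C}$ and, for $j=2,3$, the matrices of corank at least $j$ form a subset of $\mathcal S_{\mathbb C}$ which is empty or has codimension greater than $j$.

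A pair $(Q,e)\in\mathcal S_{\mathbb C}\times\mathbb C^k$ is *simple* if $\ker Q=\mathbb Ce$ and $e^TQ'e\ne0$ for some $Q'\in\mathcal S_{\mathbb C}$.

If $Q$ has corank one, then $\operatorname{adj}Q$ is a nonzero multiple of $ee^T$. Simple pairs thus correspond to the zeros of $\det|_{\mathcal S_{\mathbb C}}$ at which its differential does not vanish. Since the zero matrix has corank $k$, a regular space is $\mathrm{Sym}_2$ when $k=2$ and has dimension at least four when $k\ge3$.

LEMMA 3. *Let $\mathcal S$ be regular.*

(i) *Let $\Phi(Q,e)$ be linear in $Q$ and homogeneous of degree $j\in\{1,2,3\}$ in $e$. If $\Phi$ vanishes on simple pairs, then $\Phi(Q,e)=\Gamma(e)^TQe$ for a unique homogeneous polynomial map $\Gamma$ of degree $j-1$.*

(ii) *A form in $e$ of degree at most three which vanishes on simple pairs is zero.*

(iii) *Let $B$ be a homogeneous polynomial map of degree one or three with $QB(e)=0$ on simple pairs. Then $B(e)=\rho(e)e$ for a scalar form $\rho$.*

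*Proof.* If $k=2$, let $\mathcal S'=\mathcal S_{\mathbb C}$ and $l=3$. Otherwise let $\mathcal S'\subseteq\mathcal S_{\mathbb C}$ be a general subspace of dimension $l\in\{3,4\}$. By Bertini's theorem the determinant is irreducible on $\mathcal S'$. The projective space of $\mathcal S'$ contains no point of corank three or more. It contains finitely many points of corank two, and none if $l=3$. Consider

$$Z=\{([Q],[e])\in\mathbb P^{l-1}\times\mathbb P^{k-1}: Qe=0\}.$$

Every component of $Z$ has dimension at least $l-2$. The part with corank one is irreducible of dimension $l-2$, and the rest has smaller dimension. Hence $Z$ is an irreducible complete intersection. The equations $Qe=0$ have independent differentials at the simple pairs of $\mathcal S'$, which are dense in $Z$. So $Z$ is reduced.

Twist the Koszul resolution of $\mathcal O_Z$ by $\mathcal O(a,j)$, with $a\in\{0,1\}$ and $1\le j\le3$. Its terms are sums of copies of $\mathcal O(a-i,j-i)$, $0\le i\le k$. By the Künneth formula, such a sheaf has no cohomology when $i>j$, and no higher cohomology when $i\le j$ and $a-i>-l$. Thus the complex of global sections, including the map onto $H^0(\mathcal O_Z(a,j))$, is exact if $a=1$. It is also exact if $a=0$ and either $l=4$ or $k=2$. The terms with $i>a$ have no sections.

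For $a=1$ this gives (i) on $\mathcal S'$. If $k\ge3$, fix a general $\mathcal S'$ of dimension three and the corresponding $\Gamma$. For general $Q\in\mathcal S_{\mathbb C}$ the argument also applies to $\mathcal S'+\mathbb CQ$, and by uniqueness it gives the same $\Gamma$. This proves (i).

For $a=0$, taking $l=4$ if $k\ge3$, we find that the sections of $\mathcal O_Z(0,j)$ correspond bijectively to the forms of degree $j$ in $e$. The same holds for $j=0$, since $Z$ is reduced and irreducible. This proves (ii).

In (iii), $B(e)$ is parallel to $e$ on $Z$. The quotients $B_i(e)/e_i$ therefore define a section of $\mathcal O_Z(0,\deg B-1)$, that is, a form $\rho$. By (ii), $B(e)-\rho(e)e=0$. □

LEMMA 4. *Let $k\ge2$. Every subspace of $\mathrm{Sym}_k$ of codimension at most $k-2$ is regular. So is a general subspace of any dimension $m\ge4$.*

*Proof.* The second statement follows from Bertini's theorem, because the symmetric determinant is irreducible and corank $j$ occurs in codimension $\binom{j+1}{2}>j$.

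For the first, let $\mathcal S$ have dimension $m$ and codimension $q\le k-2$, so that $m>k$. Define $Z\subseteq\mathbb P^{m-1}\times\mathbb P^{k-1}$ as above, using all of $\mathcal S_{\mathbb C}$. Every component of $Z$ has dimension at least $m-2$.

Let $E_j$ be the set of $[e]$ for which $\mathcal S_{\mathbb C}e$ has codimension $j$. Equivalently, the vectors $v$ with $ev^T+ve^T\in\mathcal S_{\mathbb C}^\perp$ form a space of dimension $j$. The map $([e],[v])\mapsto[ev^T+ve^T]$ has finite fibres, so $\dim E_j\le q-j$ for $j\ge1$. The part of $Z$ over such an $E_j$ has dimension at most

$$(q-j)+(m-k+j-1)\le m-3.$$

Hence $Z$ is the closure of a projective bundle over $E_0$, and is irreducible of dimension $m-2$.

The image of $Z$ in $\mathbb P^{m-1}$ is $\{\det=0\}$, which has dimension at least $m-2$. It is therefore an irreducible hypersurface whose general point has corank one. A general point of $Z$ lies over $E_0$, so it is a simple pair. Thus the determinant is not a proper power, and is irreducible.

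Finally, the preimage of the locus of corank at least $j\ge2$ is a proper closed subset of $Z$, with fibres of dimension at least $j-1$. This locus is therefore empty in $\mathbb P^{m-1}$ or has codimension greater than $j$. In the former case only the zero matrix can have such a corank, and it has codimension $m>k$. □

## 3. Inertia and Rank of Quasiconvex Rational Functions

From now on $f$ is a nonconstant rational function, defined and quasiconvex on a nonempty open convex set $\Omega\subseteq\mathbb R^n$, with curvature rank $k$ and fractional rank $r$. Quasiconvexity will be used only through (1).

Put $F(x_0,x)=f(x/x_0)$. This function is invariant under translation by the vectors annihilated by all the differentials $DF(X)$. Let $V$ be the quotient of $\mathbb R^{n+1}$ by these vectors. By the definition of $r$ we have $\dim V=r+1$, and the differentials of $F$ span $V^*$. Write $F=P/R$, with $P,R$ coprime forms on $V$.

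Euler's identity gives $DF(X)X=0$ and $D^2F(X)[X,\cdot]=-DF(X)$. Hence, near the image $X^0\in V$ of a general point of $\Omega$, the form $D^2F$ is positive semidefinite of rank $k$ on $\ker DF$. Its radical is the kernel of the differential of the map

$$X\mapsto(F(X),[DF(X)])\in\mathbb R\times\mathbb P(V^*).$$

This map has constant rank $k+1$. It therefore factors as a submersion $\pi(X)=p=(t,y)\in\mathbb R\times\mathbb R^k$, with $t=F(X)$, followed by an analytic embedding $p\mapsto(t,[Y(p)])$. Writing $Y_i=\partial Y/\partial y_i$, the vectors $Y,Y_1,\dots,Y_k\in V^*$ are independent.

We call $w_X(p)=\langle Y(p),X\rangle$ a *generating family* of $f$. Define

$$N_p=\{X\in V: w_X(p)=0,\ \partial_yw_X(p)=0\},$$

and, for $X\in N_p$,

$$\tau(X)=\partial_tw_X(p),\qquad Q(X)=\partial_y^2w_X(p),\qquad C_X(e)=\partial_y^3w_X(p)[e,e,e].$$

Note that $\dim N_p=r-k$ and that these three quantities are linear in $X$.

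By Euler's identity, $w_X(\pi(X))=0$. Differentiate this equation. Since $Y$ is proportional to $Dt$, and $Dt,Dy_1,\dots,Dy_k$ are independent, for $p=\pi(X)$ we get

$$X\in N_p,\qquad \tau(X)\,DF(X)=-Y(p). \tag{3}$$

In particular the fibres of $\pi$ are open pieces of the spaces $N_p$.

Put $\eta(u)=(\langle Y_i,u\rangle)_{i\le k}$. Differentiating $\partial_yw_X(\pi(X))=0$ gives $\eta(u)=-Q(X)\,Dy(u)$ for $u\in\ker DF$. As $\eta$ maps $\ker DF$ onto $\mathbb R^k$, the matrix $Q(X)$ is invertible. Differentiating (3) now gives

$$D^2F(X)[u,v]=\tau(X)^{-1}\,\eta(u)^TQ(X)^{-1}\eta(v),\qquad u,v\in\ker DF(X). \tag{4}$$

We choose the sign of $Y$ so that $\tau(X)>0$ and $Q(X)\succ0$ at $p=\pi(X)$.

We shall freely move $X^0$ slightly, shrink neighbourhoods, replace $y$ by coordinates $y'(t,y)$, and multiply $Y$ by positive analytic functions. All these operations produce generating families.

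Extend $Y$ to a small complex polydisc $U$. The complex pairs $(p,X)$ solving

$$w_X(p)=0,\qquad \partial_yw_X(p)=0 \tag{5}$$

form a holomorphic vector bundle $\mathcal N$ over $U$. We take $U$ so small that $p\mapsto(t,[Y(p)])$ is injective and $\tau$ is a nonzero linear form on each fibre.

The identity $P(X)=tR(X)$, and the second identity in (3) multiplied by $R^2$, extend to $\mathcal N$ by analytic continuation. Consequently, *if $R(X)\ne0$, system (5) has at most one solution $p\in U$*. This is how rationality enters the next lemma.

LEMMA 5. *Let $(p,X)\in\mathcal N$.*

(i) *If $\ker Q(X)=\mathbb Ce$, then $C_X(e)=0$.*

(ii) *If $\tau(X)=0$ and $Q(X)$ is invertible, then $\partial_t^2w_X=\beta^TQ(X)^{-1}\beta$ at $p$, where $\beta=\partial_t\partial_yw_X(p)$.*

*Proof.* The Jacobian determinant of (5) with respect to $p$ is $\tau(X)\det Q(X)$, which vanishes in both cases. Suppose $p$ were an isolated solution. It would then have multiplicity at least two, and for every $X'$ near $X$ there would be at least two solutions, counted with multiplicity. By Sard's theorem we can take for $X'$ a regular value of the projection $\mathcal N\to V_{\mathbb C}$ with $R(X')\ne0$. For this $X'$ there is at most one solution, and it has multiplicity one. This contradiction shows that a nonconstant holomorphic curve of solutions passes through $p$.

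Assume either the hypotheses of (ii), or those of (i) together with $C_X(e)\ne0$. In both cases $y$ is an isolated critical point of $w_X(t,\cdot)$; in the second case this follows from the splitting lemma. Hence $t$ is not constant on the curve.

Differentiating $w_X=0$ along the curve, we see that $\partial_tw_X$ also vanishes on it. Thus $\tau(X)=0$, and the leading Taylor coefficient $(a,v)\ne0$ of the curve lies in the kernel of the full Hessian:

$$a\,\partial_t^2w_X+\beta^Tv=0,\qquad a\beta+Q(X)v=0.$$

This proves (ii).

In the other case these equations give $\beta^Te=0$. Indeed, if $a\ne0$ we multiply the second equation by $e^T$. If $a=0$, then $v$ is parallel to $e$ and we use the first equation.

The conditions "$Q$ has corank one and $C_X(e)\ne0$" are open in the set $\{\det Q=0\}\subset\mathcal N$. So $\tau$ vanishes on this set near $(p,X)$. Consider the vector with components $\dot t=0$, $\dot y=e$, $\dot X=0$, which is tangent to $\mathcal N$. Along it, the derivative of $\det Q$ is a nonzero multiple of $C_X(e)$, while that of $\tau$ is $\beta^Te=0$.

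Therefore $\{\det Q=0\}$ is a smooth hypersurface at $(p,X)$, the vector is transversal to it, and the differential of $\tau$ on $\mathcal N$ vanishes at $(p,X)$. This is impossible, because $\tau$ is a nonzero linear form on the fibre. So (i) holds. □

THEOREM 6. *A nonconstant rational function which is quasiconvex on a nonempty open convex set satisfies*

$$r\le\binom{k+2}{2}.$$

*Moreover, for real $p$ in a dense open set, the map $X\mapsto(\tau(X),Q(X))$ is injective on $N_p$.*

*Proof.* The second statement gives $r-k\le1+\binom{k+1}{2}$, which is the first. Let

$$K_p=\{X\in N_p:Q(X)=0\},\qquad K_p'=\{X\in K_p:\tau(X)=0\},$$

and work on a box where both spaces have constant dimension. Each is defined by the vanishing at $p$ of certain derivatives of $w_X$. If the derivatives of these with respect to one variable also vanish on the space, then the space does not depend on that variable, as one sees by differentiating a local section. Choose $X^0\in N_p$ with $Q^0=Q(X^0)\succ0$.

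We first prove that $C_X=0$ for $X\in K_p$. Suppose not, and let $T$ be the symmetric trilinear form of $C_X$. Let $e$ maximize $C_X$ on the ellipsoid $e^TQ^0e=1$, with maximum $\mu>0$. The optimality conditions are

$$T[e,e,\cdot]=\mu\,e^TQ^0,\qquad 2T[e,v,v]\le\mu\,v^TQ^0v\quad\text{if } e^TQ^0v=0.$$

Hence $\mu Q^0-T[e,\cdot,\cdot]$ has kernel $\mathbb Re$.

Extend $X$ to a section of $K$, and let $X_e$ be its derivative with respect to $y$ in the direction $e$. Differentiating the equations of $K$ gives $X_e\in N_p$ and $Q(X_e)=-T[e,\cdot,\cdot]$. Thus, for every $s$, the vector $X'=\mu X^0+X_e+sX$ lies in $N_p$ and $\ker Q(X')=\mathbb Re$. But $C_{X'}(e)$ is an affine function of $s$ with slope $\mu$. This contradicts Lemma 5(i).

It follows that $K_p$ does not depend on $y$, and that $w_X(t,\cdot)\equiv0$ for $X\in K_p$. We now distinguish two cases.

If $K'=K$, then also $\partial_tw_X(t,\cdot)\equiv0$ for $X\in K_p$. So $K$ does not depend on $t$ either.

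If $K'\ne K$, we can add an element of $K_p$ to $X^0$ and obtain $X^1\in N_p$ with $\tau(X^1)=0$ and $Q(X^1)=Q^0$. Take $X\in K_p'$ and apply Lemma 5(ii) to $X^1+sX$. Since $Q^0$ is definite, the coefficient of $s^2$ gives $\partial_t\partial_yw_X(p)=0$. The coefficient of $s$ then gives $\partial_t^2w_X(p)=0$. The first equality shows that $K'$ does not depend on $y$, so that $\partial_tw_X(t,\cdot)\equiv0$. Together with the second, this shows that $K'$ does not depend on $t$.

In both cases $K'$ is a fixed space on which $w_X\equiv0$. The vectors $Y(p)$ span $V^*$, hence $K'=0$. □

Simple denominators give a stronger bound.

COROLLARY 7. *If the denominator of $f$ is a polynomial in $j$ linear forms, then $r\le k+j+1$. In particular $r\le k+1$ when $f$ is a polynomial.*

*Proof.* The form $R$ is invariant under translation by a subspace $W\subseteq V$ of codimension at most $j+1$. Take $p=\pi(X^0)$ as in Theorem 6, and let $X\in N_p\cap W$. Along $X^0+sX$, both $DF$ and $D^2F$ are polynomial in $s$.

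By (3), $\tau(X)=0$. By (4), $(Q(X^0)+sQ(X))^{-1}$ is polynomial in $s$. Since $Q(X^0)\succ0$, simultaneous diagonalization gives $Q(X)=0$. Hence $X=0$, and $r-k=\dim N_p\le j+1$. □

For the examples, let $f(x,z)=g(x)+z$. Then $k$ is the generic rank of $\nabla^2g$. Moreover $DF=(-x^T\nabla g-z,\nabla g,1)$ at $x_0=1$, so that

$$r=N+1, \tag{6}$$

where $N$ is the dimension of the span of the partial derivatives of $g$ modulo constants.

EXAMPLE 8. Let $g=b^TA^{-1}b$, whose variables are the entries of $b\in\mathbb R^k$ and of $A\in\mathrm{Sym}_k$. It is convex for $A\succ0$ (see [5]). With $y=A^{-1}b$, its partial derivatives are nonzero multiples of the monomials $y_i$ and $y_iy_j$. Hence $g+z$ has curvature rank $k$ and $r=\binom{k+2}{2}$. The bound of Theorem 6 is attained.

EXAMPLE 9. For $g=\sum_{i=1}^Lx_iu^i$, the Hessian has one positive and one negative eigenvalue at a general point, while $g+z$ has $r=L+2$. Adding or subtracting squares of new variables produces any indefinite inertia. So, for rational functions, the inertia of the form in (1) bounds $r$ exactly when it is semidefinite.

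Rationality is needed as well. The positive root $t$ of $\sum_{i=1}^nx_it^i=1$ is an algebraic quasilinear function on the positive orthant. It has $k=0$, yet the differentials of its homogenization are proportional to $(-1,t,\dots,t^n)$ and span the whole space.

## 4. A Canonical Form

Let $N_p'=\{X\in N_p:\tau(X)=0\}$. We call

$$\mathcal S_p=\{Q(X):X\in N_p'\}\subseteq\mathrm{Sym}_k$$

the *curvature pencil* of $f$. By (4), $Q(X)$ is the inverse of the restricted Hessian up to a factor, so the pencil records how the radii of curvature vary along the flat pieces of a level set. A change of generating family changes it by a congruence. By Theorem 6, on a dense open set $Q$ identifies $N_p'$ with $\mathcal S_p$, and $\dim\mathcal S_p=r-k-1$.

We say that *$f$ has a regular pencil* if $k\ge2$ and $\mathcal S_p$ is regular for all real $p$ in some nonempty open set. This is assumed in the next two lemmas. The maps supplied by Lemma 3(i) are unique solutions of linear systems with real analytic coefficients, so they are real and analytic in $p$.

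The first step produces the denominator.

LEMMA 10. *There is a generating family with $\partial_tY=\theta(t,y)\,d$, where $d\in V^*$ is constant and $\theta>0$.*

*Proof.* On $N_p'$, regard $\beta=\partial_t\partial_yw_X$ and $\gamma=\partial_t^2w_X$ as linear functions of $Q\in\mathcal S_p$. By Lemma 5(ii),

$$\gamma\det Q=\beta^T(\operatorname{adj}Q)\beta.$$

So $\beta^Te=0$ on simple pairs. Lemma 3(i) gives $\beta=Qv$ for a vector $v=v(p)$, and then $\gamma=v^TQv$. Thus the full Hessian of $w_X$ at its critical point $p$ annihilates $(1,-v)$ for every $X\in N_p'$.

Choose new coordinates $y$ which are constant along the vector field $(1,-v)$. Then $\beta=0$ and $\gamma=0$. This means that $Y_{tt}$ and $Y_{ti}$ belong to the annihilator of $N_p'$, which has basis $Y,Y_t,Y_1,\dots,Y_k$. Modulo $Y$ and $Y_t$, write

$$Y_{ti}\equiv\sum_jL_{ji}Y_j,\qquad Y_{tt}\equiv\sum_ju_jY_j.$$

Differentiate these relations and evaluate at $X\in N_p'$.

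- The $y_l$-derivative of the first gives $\partial_t\partial_i\partial_lw_X=(QL)_{li}$. Hence $QL=L^TQ$, so $Qe=0$ implies $QLe=0$. By Lemma 3(iii), $L=\rho I$.
- The $t$-derivative of the first gives $\partial_t^2\partial_iw_X=0$, and the $y_i$-derivative of the second gives $\partial_t^2\partial_iw_X=(Qu)_i$. Hence $u=0$.

It follows that $W=Y_t-\rho Y$ satisfies $\partial_aW=\alpha_aW+\alpha_a'Y$ for every $a\in\{t,1,\dots,k\}$ and suitable functions $\alpha_a,\alpha'_a$. Equality of mixed derivatives gives $\alpha_a'Y_{a'}\equiv\alpha_{a'}'Y_a$ modulo $Y,Y_t$, for all indices $a,a'$. As $k\ge2$, every $\alpha_a'$ vanishes. So $W$ has a constant direction $d$. Multiplying $Y$ by $\exp(-\int\rho\,dt)$ and choosing the sign of $d$ completes the proof. □

Put $V_0=\ker d$. For $X\in V_0$ the function $w_X$ does not depend on $t$, and its value and gradient at a given $y$ can be prescribed arbitrarily. Both vanish exactly when $X\in N_p'=N_p\cap V_0$.

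We shall use the following consequence of the implicit function theorem, applied to $\det Q$ on $(N_p)_{\mathbb C}$.

(A) *Every simple pair of $\mathcal S_p$ is a limit of pairs $(Q(X'),e')$ with $X'\in(N_p)_{\mathbb C}$, $d(X')\ne0$ and $\ker Q(X')=\mathbb Ce'$.*

LEMMA 11. *After a change of the coordinates $y$ and a rescaling of $Y$, both independent of $t$, every $w_X(t,\cdot)$ is a polynomial of degree at most two.*

*Proof.* We first treat the functions $w=w_X$ with $X\in V_0$. By Lemmas 5(i) and 3(i), there is a symmetric bilinear map $\Gamma$, depending on $y$, such that

$$C_X(e)=3\,\Gamma(e,e)^TQ(X)e,\qquad X\in N_p'.$$

Let $\nabla$ be the torsion-free connection with Christoffel symbols $\Gamma$. In this proof subscripts denote covariant derivatives, as in $w_{ijl}=\nabla_i\nabla_j\nabla_lw$, and the index $h$ is summed. We write the Ricci identities as

$$w_{ijl}-w_{jil}=\mathcal R_{ijl}^hw_h,\qquad w_{ijls}-w_{jils}=\mathcal R_{ijl}^hw_{hs}+\mathcal R_{ijs}^hw_{lh}. \tag{7}$$

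Let $X\in N_p'$. Along the geodesic leaving $y$ with velocity $e$, the third derivative of $w$ at $y$ is $C_X(e)-3\Gamma(e,e)^TQe=0$. By (7), the tensor $w_{ijl}$ is symmetric at a critical point, so it vanishes at $y$. Consequently there are tensors $B$ and $E$, symmetric in their last two lower indices, such that for all $X\in V_0$

$$w_{ijl}=B_{ijl}^hw_h+E_{ijl}w. \tag{8}$$

The first identity in (7) shows that $\mathcal R_{ijl}^h=B_{ijl}^h-B_{jil}^h$ and that $E$ is totally symmetric.

We next determine $B$. Evaluate the second identity in (7) at $X\in N_p'$, and contract it with vectors $u,e,e,e$. We obtain

$$u^TQ\,B(e,e,e)=e^TQ\,[\,3B(u,e,e)-2B(e,u,e)\,],\qquad Q\in\mathcal S_p.$$

By Lemma 3(iii), $B(e,e,e)=4\Pi(e,e)e$ for a symmetric bilinear form $\Pi$. The uniqueness in Lemma 3(i) then gives

$$3B(u,e,e)-2B(e,u,e)=4\Pi(e,e)u.$$

Polarizing the expression for $B(e,e,e)$ gives

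$$B(u,e,e)+2B(e,u,e)=4\Pi(e,e)u+8\Pi(u,e)e.$$

Adding the two equations, we find $B(u,e,e)=2\Pi(e,e)u+2\Pi(u,e)e$. Thus (8) becomes

$$w_{ijl}=2\Pi_{jl}w_i+\Pi_{ij}w_l+\Pi_{il}w_j+E_{ijl}w, \tag{9}$$

and $\mathcal R_{ijl}^hw_h=\Pi_{jl}w_i-\Pi_{il}w_j$.

To determine $E$, put $G_{ijl}=E_{ijl}-2\nabla_i\Pi_{jl}$ and $T_{ijl}=\nabla_i\Pi_{jl}-\nabla_j\Pi_{il}$. Then $2T_{ijl}=G_{jil}-G_{ijl}$. Insert (9) in the second identity of (7). The second derivatives of $w$ cancel. Taking $w=0$ at the point, with arbitrary gradient, we get

$$G_{jls}w_i-G_{ils}w_j+T_{ijl}w_s+T_{ijs}w_l=0.$$

Contraction with $u,e,e,e$ yields

$$G(e,e,e)\,u+[\,G(e,u,e)-2G(u,e,e)\,]\,e=0.$$

Since $k\ge2$, both coefficients vanish identically. Polarizing the first gives $G(u,e,e)+2G(e,u,e)=0$, and with the second this gives $G=0$. Therefore $E=2\nabla\Pi$ and $T=0$.

The formula for $\mathcal R$ and the equality $T=0$ are the integrability conditions of the system $\nabla^2\lambda=\Pi\lambda$. By the Frobenius theorem it has solutions $\lambda_0,\dots,\lambda_k$ with independent 1-jets, and we may assume $\lambda_0>0$.

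Direct differentiation shows that a product of two solutions satisfies (9). These products span all 2-jets at a point, and a solution of (9) is determined by its 2-jet. So every $w_X$ with $X\in V_0$ is a quadratic form in $\lambda_0,\dots,\lambda_k$. Take the ratios $\lambda_i/\lambda_0$ as coordinates and divide $Y$ by $\lambda_0^2$. The statement now holds on $V_0$.

Finally, fix $X_1$ with $d(X_1)=1$. The third $y$-derivatives of any $w_X$ are $d(X)$ times those of $w_{X_1}$. By (A) and Lemma 5(i), the cubic form $\partial_y^3w_{X_1}(p)[e,e,e]$ vanishes on simple pairs. By Lemma 3(ii) it is zero, for every $p$. □

THEOREM 12. *Let $f$ be a nonconstant rational function, quasiconvex on a nonempty open convex set $\Omega$, with curvature rank $k\ge2$ and a regular pencil. Then $f$ has the form (2), with $A$ of order $k$ and $\varphi$ a real rational function. Moreover $A\succ0$, $d>0$ and $\varphi'(\sigma)>0$ on a nonempty open subset of $\Omega$.*

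*Proof.* Put $\hat y=(1,y)$ and fix a value $t_0$ of $t$. By Lemmas 10 and 11,

$$w_X(t,y)=\hat y^TM_t(X)\hat y,\qquad M_t(X)=M(X)+d(X)H(t),$$

where $M:V\to\mathrm{Sym}_{k+1}$ is linear, $H(t_0)=0$ and $\hat y^TH'(t)\hat y>0$.

Let $\Delta_t=\det M_t$. For $X\in N_p$ we have $M_t(X)\hat y=0$, and the lower right block of $M_t(X)$ is $Q(X)/2$. Hence $\operatorname{adj}M_t(X)=2^{-k}\det Q(X)\,\hat y\hat y^T$, and

$$\Delta_t(X)=0,\qquad D\Delta_t(X)=2^{-k}\det Q(X)\;Y(p). \tag{10}$$

We claim that $\Delta_t$ is irreducible. The part $\mathcal N_t$ of $\mathcal N$ with fixed $t$ is a connected manifold, so some irreducible factor $\Delta'$ of $\Delta_t$ vanishes on it. Write $\Delta_t=\Delta'\Delta''$. By (10), the restriction of $\Delta''$ to $N_p'$ divides the irreducible polynomial $\det Q$. So $\Delta''$ has degree $0$ or $k$. In the latter case $\Delta'$ is linear, and (10) makes $Y(t,y)$ proportional to $\Delta'$ for all $y$. This contradicts the independence of $Y$ and $Y_1$, and proves the claim.

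The projection of $\mathcal N_t$ contains an open piece of the hypersurface $\Delta_t=0$, and $P-tR$ vanishes on it. So $\Delta_t$ divides $P-tR$. By Proposition 1, $\Delta_t$ lies in the span of $P_0$ and $R_0$ for all but finitely many $t$, and then for all $t$ by continuity.

The restriction of $\Delta_t$ to $V_0$ does not depend on $t$. It is nonzero, because $d$ does not divide $\Delta_t$. Hence the members of the span which vanish on $V_0$ form a space of dimension at most one, and

$$\Delta_t=\Delta_{t_0}+\psi(t)\Theta \tag{11}$$

for a real form $\Theta$ and a real analytic function $\psi$.

Differentiate (11) in the direction $X_1$, at a point $X\in N_p'$ with $\det Q(X)\ne0$. Neither $N_p'$ nor $Q(X)$ depends on $t$. So (10) shows that $\hat y^TH(t)\hat y$ is $\psi(t)$ times a function of $y$. Therefore $H(t)=\psi(t)H_1$ for a constant matrix $H_1$, and we may assume that $\psi'>0$ and $\hat y^TH_1\hat y>0$. Equation (11) now gives, for all $s$,

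$$\det\big(M(X)+s\,d(X)H_1\big)=\Delta_{t_0}(X)+s\,\Theta(X). \tag{12}$$

We show that $H_1$ has rank one. For $X'$ and $e'$ as in (A), the kernel of $M_t(X')$ is the plane spanned by $\hat y$ and $(0,e')$. The coefficient of $(s-\psi(t))^2$ on the left of (12) is a nonzero multiple of the determinant of $H_1$ restricted to this plane. This determinant must vanish. Passing to the limit, with $\hat e=(0,e)$, we get

$$(\hat y^TH_1\hat y)(\hat e^TH_1\hat e)=(\hat y^TH_1\hat e)^2$$

on simple pairs. By Lemma 3(ii) this holds for all $e$. So $H_1$ has rank one, and $\hat y^TH_1\hat y=\ell(\hat y)^2$ for a linear form $\ell$.

Divide $Y$ by $\ell(\hat y)^2$ and make a projective change of the coordinates $y$. The generating family becomes

$$w_X(t,y)=\psi(t)\,d(X)-c(X)-2\,b(X)^Ty+y^TA(X)y, \tag{13}$$

with $A,b,c$ linear. At $p=\pi(X)$ we have $2A(X)=Q(X)\succ0$ and $\psi'(t)d(X)=\tau(X)>0$. System (5) gives $y=A^{-1}b$ and

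$$\psi(F)=\frac{b^TA^{-1}b+c}{d}=\sigma.$$

By (12), $\sigma=-\Delta_{t_0}/\Theta$, which is a Möbius transform of $P_0/R_0$. Thus $F=\varphi(\sigma)$ with $\varphi$ rational. On an interval $\varphi$ coincides with $\psi^{-1}$, so it is real and has positive derivative there. Setting $x_0=1$ gives (2). □

When $r$ is large, no assumption on the pencil is needed.

THEOREM 13. *Let $f$ be a nonconstant rational function, quasiconvex on a nonempty open convex set. If*

$$r>\binom{k+1}{2}+2,$$

*then $f$ has a regular pencil, and the conclusions of Theorem 12 hold. In particular, for $k\ge2$, equality in Theorem 6 occurs only for functions (2) in which $c$, $d$ and the distinct entries of $A$ and $b$ are linearly independent affine functions.*

*Proof.* Theorem 6 excludes $k\le1$. The codimension of $\mathcal S_p$ is

$$\binom{k+1}{2}-(r-k-1)\le k-2,$$

so Lemma 4 and Theorem 12 apply. For $k\ge2$ the value $r=\binom{k+2}{2}$ lies above the threshold. In that case $r+1$ equals the number of affine functions occurring in (2), so they must be independent. □

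EXAMPLE 14. Let $k\ge1$ and consider

$$f=z+\frac{u^4}{v^3}+b^TA^{-1}b,\qquad v>0,\quad A\succ0,$$

where $A$ has order $k-1$ and all entries are independent variables. This function is convex and has curvature rank $k$. By (6), $r=\binom{k+1}{2}+2$.

Its level sets are irreducible hypersurfaces of degree $k+3$. On the other hand, a general level set of a function (2) with $A$ of order $k$ has components of degree at most $k+1$. So the threshold in Theorem 13 cannot be lowered, and regularity cannot be omitted from Theorem 12.

REMARK 15. Theorem 12 applies well below the threshold. Suppose $k+5\le n\le\binom{k+2}{2}$, and choose general coefficients in (2) such that $A\succ0$ and $d>0$ somewhere. Formula (13) shows that the pencil of $\sigma$ is a general subspace of dimension $n-k-1$. By Lemma 4 it is regular. Whether irreducibility of the determinant alone suffices in Theorem 12 is left open.

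REMARK 16. Suppose that $f$ has a regular pencil and a generating family of the form $Y=Y^0(y)+t\,d$. Then Lemma 10 is not needed, and the remaining steps only change $y$ and multiply $Y$ by a positive function of $y$. Comparing $t$-derivatives in (13) shows that this function equals $\psi'(t)$. It is therefore constant, and $\psi$ is affine.

## 5. Quasiconvex Rational Functions in Optimization

We first specialize the results to convex objective functions. The matrix fractional function is a standard example in convex optimization [5]. The next statement shows that it is the only possibility when the Hessian rank is small enough compared with the number of variables.

COROLLARY 17. *Let $g$ be a rational function on $\mathbb R^N$, convex on a nonempty open convex set, whose Hessian has generic rank $k$. Assume that no nonzero vector lies in the kernel of all the matrices $\nabla^2g(x)$. Then $N\le k(k+3)/2$. If $N>\binom{k+1}{2}+1$, then*

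$$g=b^TA^{-1}b+c,$$

*where $A,b,c$ are affine, $A$ has order $k$, and $A\succ0$ on a nonempty open set.*

*Proof.* The function $f=g+z$ has curvature rank $k$, and $r=N+1$ by (6). Theorem 6 gives the bound.

Near a general point, the map $x\mapsto(g-x^T\nabla g,\nabla g)$ has rank $k$. It therefore factors as a submersion $y(x)$ followed by an embedding $(h_0(y),h(y))$. Then

$$w_X=t\,x_0-z-h_0(y)\,x_0-h(y)^Tx$$

is a generating family of $f$. By Theorem 13 and Remark 16, $\psi(g+z)=b^TA^{-1}b+c$ with $\psi$ affine and increasing. It remains to fix $z$ and rescale. □

A second consequence concerns problems whose optimal value is rational in the data. They correspond to linear optimization degree one in the sense of [16]. The classification of polynomial programs of algebraic degree one is raised as an open question in [14]. The following result treats linear families of objectives with a nondegenerate minimum and many parameters.

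COROLLARY 18. *Let $g_1,\dots,g_N$ be analytic near $y^0\in\mathbb R^k$, with Jacobian of rank $k$, and let $1,g_1,\dots,g_N$ be linearly independent. Consider the problems*

$$v(x)=\min_y\ \sum_{i=1}^Nx_ig_i(y).$$

*Assume that $y^0$ is a local minimizer with positive definite Hessian for $x=x^0$, and that the corresponding local optimal value $v(x)$ is a rational function. Then $N\le k(k+3)/2$. If $N>\binom{k+1}{2}+1$, there are analytic coordinates, on a nonempty open subset of the domain, in which all the $g_i$ are polynomials of degree at most two.*

*Proof.* The local minimizer $y(x)$ is a submersion, $v$ is concave, and $\nabla v=(g_i(y(x)))_{i\le N}$. So $f=z-v$ has curvature rank $k$, fractional rank $N+1$, and generating family

$$w_X=t\,x_0-z+\sum_ix_ig_i(y).$$

Apply Theorems 6 and 13, formula (13) and Remark 16. □

Finally, the canonical form reduces minimization to a single conic problem, just as the form found in [7] reduces it to a linear one. Let $f$ be as in (2), and let $S=\{x:Bx\le h\}$ be a nonempty polytope on which $A\succ0$ and $d>0$. Suppose that $\varphi$ is defined and strictly increasing on $\sigma(S)$. Then $f$ and $\sigma$ have the same minimizers on $S$.

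Extend $A,b,c,d$ to linear functions of $X=(x_0,x)$. The Charnes–Cooper transformation and the Schur complement give

$$\min_S\sigma=\min\left\{s:\ \begin{bmatrix}s-c(X)&b(X)^T\\ b(X)&A(X)\end{bmatrix}\succeq0,\ \ d(X)=1,\ \ Bx\le x_0h,\ \ x_0\ge0\right\}.$$

Since $S$ is bounded, every feasible point has $x_0>0$, and an optimal one gives the minimizer $x/x_0$. The semidefinite constraint has order $k+1$, independently of the degree of $f$.
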